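# A SHORT PROOF OF EXACT UNLEARNING GUARANTEES IN LINEAR MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) constructs a $\rho$-TV-stable learner for episodic linear MDPs, together with an exact unlearner that retrains with probability at most $\rho$. The learner has regret $\widetilde{\mathcal O}(dH^{3/2}\sqrt K+d^2H^3\sqrt{K/\rho}+d^9H^8/\rho)$ over $K$ episodes of horizon $H$ in dimension $d$. We give a short, self-contained proof of these guarantees for the same algorithms and parameters, under both of the original noise choices. The main step is a deterministic inequality that bounds the regret of one episode by its expected information gain. It replaces the global variance decomposition and its martingale estimates. The confidence bounds come from one scalar exponential inequality, so no self-normalized concentration theorem is needed.

## 1 INTRODUCTION

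When a user withdraws their data, exact unlearning asks for a learner state with the distribution it would have had without that user. In reinforcement learning this is delicate, because one episode influences the policies that collect all later data. Nguyen-Tang & Arora (2026) gave an efficient solution for tabular MDPs. Anonymous (2026), which we call *the source paper*, extended it to linear MDPs using a noisy version of LSVI-UCB$^{++}$ (He et al., 2023).

Most of that proof concerns regret. Its confidence bounds import two self-normalized inequalities, one of Hoeffding type and one of Bernstein type. It then splits the estimated variance, summed along the realized trajectories, into four terms. Bounding these terms and the regret takes four further martingale estimates.

We show that this machinery can be removed. Our contributions are as follows.

- **A one-episode regret inequality.** Once the confidence bounds hold, the regret of each episode is controlled by Bellman's equation and Cauchy–Schwarz (Lemma 5).
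- **One concentration argument for all regressions.** A single scalar bound supplies both the coarse and the sharp confidence radii (Lemma 3).
- **The full theorems.** We recover stability, exactness, regret, retraining probability, time and memory (Theorems 1 and 2), without invoking any result from the reinforcement learning or unlearning literature.

**Overview of Techniques.** Fix an episode, and let $u_h$ and $\bar\sigma_h$ be its confidence widths and variance scales. Averaging over the trajectory of that episode, put
$$U=\mathbb E\sum_h u_h,\qquad J=\mathbb E\sum_h u_h^2/\bar\sigma_h^2 .$$
The regret, the gap between the upper and lower values, and the error in the variance estimates are all at most multiples of $U$. In particular $\mathbb E\sum_h\bar\sigma_h^2\le3H^2+\Gamma U$, where $\Gamma$ depends only logarithmically on $K$. Cauchy–Schwarz gives
$$U^2\le J\,(3H^2+\Gamma U).$$
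The sum of $J$ over episodes is $\widetilde{\mathcal O}(dH)$ by a determinant potential, and the regret bound follows.

For the confidence bounds, a grid over value functions is needed anyway. We add the direction of the regression error to the same grid, which costs only $d$ more parameters. What remains is a scalar martingale, and the learner's weights already keep its increments bounded.

## 2 RELATED WORK

**Machine unlearning.** The use of TV stability and sequential reflection couplings is due to Ullah et al. (2021). Ullah & Arora (2023) adapted it to prefix sums, and Nguyen-Tang & Arora (2026) to reinforcement learning. Lemma 1 is a compact form of this argument, and we claim no novelty for it. The algorithms and Theorems 1 and 2 belong to the source paper.

**Linear MDPs and private reinforcement learning.** Covering the value class goes back to Jin et al. (2020). From He et al. (2023) we retain the check of the variance estimator and the splitting of a monotone optimistic value into $V^\star$ and a small remainder (see also Azar et al., 2017). Their analysis and the source paper's both use the vector Bernstein inequality of Zhou & Gu (2022). Zhao et al. (2026) obtain variance-dependent bounds for a noise-free variant, using three such splittings and Freedman-type estimates along trajectories. He & Zhou (2026) point out that noise can invalidate determinant-based switching. As in the source paper, a large shift of the Gram matrix prevents this here.

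**Antecedents of the proof.** Nets of clipped test directions appear in Zhang et al. (2021b), where they define an algorithm's confidence sets. Scalar martingale analyses of weighted regression are used under general function approximation (Agarwal et al., 2023). Comparing one round's regret with its information gain is in the spirit of Russo & Van Roy (2016). Averaging over the current policy's trajectory is familiar in tabular analyses (Zanette & Brunskill, 2019), as is bounding variances by telescoping squared values (Zhang et al., 2021a). Our contribution is to combine these ideas into a short analysis of the unmodified learner.

## 3 PROBLEM SETUP

**Notation.** We write $\|x\|_B^2=x^\top Bx$, $[x]_+=\max\{x,0\}$, and $[x]_{[a,b]}$ for $x$ clipped to $[a,b]$. The letter $C$ denotes universal constants. The symbol $\widetilde{\mathcal O}$ hides logarithms of $d,H,K,1/\rho,1/\delta$.

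### 3.1 Linear MDP

The MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, transition kernels $P_h$, and known rewards $r_h\in[0,1]$, for $h\in[H]$. For bounded $f:\mathcal S\to\mathbb R$, let $P_hf(s,a)$ and $\mathbb V_hf(s,a)$ be the mean and variance of $f$ under $P_h(\cdot\mid s,a)$. The values $V_h^\pi,V_h^\star,Q_h^\star$ are the usual ones, and every value function at stage $H+1$ is zero. If episode $k$ starts at $s_1^k$ and uses policy $\pi^k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

**Assumption 1 (Linear MDP).** There are known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|_2\le1$, and vector signed measures $\mu_h$, such that $P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$. Moreover, $\|\int f\,d\mu_h\|_2\le\sqrt d$ for all measurable $f:\mathcal S\to[0,1]$.

The source paper also assumes linear rewards, which we do not need.

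### 3.2 Exact unlearning

A *user* specifies the states observed in one episode in response to every action sequence. A learner maps a user sequence $Z$ to a random retained state, which includes its policies. Let $Z'$ be $Z$ with user $k$ replaced by $z'$.

**Definition 1.** An unlearner is *exact* if, given $k$, $z'$ and the state learned from $Z$, it returns a state distributed as a fresh run on $Z'$, for all $Z,k,z'$.

**Definition 2.** A specified output is *$\rho$-TV-stable* if its laws under any such $Z$ and $Z'$ are within total variation distance $\rho$.

As in the source paper, exactness concerns the entire retained state, while stability concerns the policies and noisy metadata. Both are for fixed users. Regret probabilities also include the random transitions of the MDP.

## 4 TV-STABLE LEARNER

We restate the source paper's learner. We divide its third Bellman vector by $H$, so that all three vectors have the same noise scale.

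### 4.1 Perturbing sufficient statistics

Let $L=\lceil\log_2K\rceil+1$ and $M=\lceil9dH\log(KH+2)\rceil$. The two noise choices are
$$\text{(I)}\quad\sigma_\Lambda=\frac{2\sqrt L}{\rho\sqrt H},\quad\sigma_b=\frac{2\sqrt{HM}}\rho;\qquad\quad\text{(II)}\quad\sigma_\Lambda=\frac{4L}{\rho\sqrt H},\quad\sigma_b=\frac{4HM}\rho.\tag{1}$$

Write $\phi_h^i=\phi(s_h^i,a_h^i)$, and let $\bar\sigma_h^i\ge\sqrt H$ be the variance scale of this sample, defined below. Put $X_{i,h}=(\bar\sigma_h^i)^{-2}\phi_h^i(\phi_h^i)^\top$.

Episodes are the leaves of a binary tree. When all episodes below a node are complete, the node releases the sum of their tuples $(X_{i,h})_{h\in[H]}$, plus $\sigma_\Lambda$ times a standard Gaussian. This Gaussian lives in the space of $H$-tuples of symmetric matrices with the Frobenius norm, so it is GOE noise at each stage. Each episode lies below at most $L$ nodes, and each prefix of episodes is a disjoint union of at most $L$ nodes.

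Let $\widetilde\Lambda_{k,h}$ be $cI$ plus the sum of the stage-$h$ releases that make up the prefix $[k-1]$. Its clean counterpart is
$$A_{k,h}=cI+\sum_{i<k}X_{i,h}.$$

**Shift and radii.** Put $\delta_0=\delta/9$ and
$$\nu=\sigma_\Lambda\sqrt L\Big(\sqrt{\tfrac{d(d+1)}2}+\sqrt{2\log\tfrac{2HK}{\delta_0}}\Big),\qquad\zeta=\sigma_b\Big(\sqrt d+\sqrt{2\log\tfrac{6HM}{\delta_0}}\Big).$$
The shift satisfies
$$c\ge\max\{H^{-2}+\nu,\ 4dH\nu\}.\tag{2}$$
It is of order $H^{-2}+dH\nu$ under (I), and of order $H^{-2}+dH\nu+d^2H/\rho$ under (II). With $\gamma=((c+\nu)H\sqrt d+\zeta)/\sqrt{c-\nu}$ and a large universal constant $C_0$, the radii are
$$\widehat\beta=C_0(\sqrt d\,\ell^2+\gamma)\ \le\ \check\beta=C_0(d^{3/2}H\ell^2+\gamma)\ \le\ \widetilde\beta=C_0(d^{3/2}H\ell^2+3\gamma).\tag{3}$$
Here $\ell=\widetilde{\mathcal O}(1)$ is any number with $\ell\ge\log(dHK(1+\gamma)/\delta_0)$. The source paper's logarithmic factor $\iota$ equals $\ell^2$ for one such $\ell$.

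### 4.2 Rare-switching learner

**Algorithm 1 (Learn).** Start from $\widehat Q_{0,h}=H$ and $\check Q_{0,h}=0$. For $k=1,\dots,K$:

1. Episode $k$ is a *switch* if $k=1$, or if fewer than $M$ switches have occurred and some $\det\widetilde\Lambda_{k,h}$ is at least twice its value at the last switch.

2. At a switch, set $u_{k,h}=\|\phi\|_{\widetilde\Lambda_{k,h}^{-1}}$. For $h=H,\dots,1$, take the *targets*
$$(f_1,f_2,f_3)=\big(\widehat V_{k,h+1},\ \check V_{k,h+1},\ \widehat V_{k,h+1}^2/H\big).$$
For $j\in[3]$, release $\widetilde b_j=\sum_{i<k}(\bar\sigma_h^i)^{-2}\phi_h^if_j(s_{h+1}^i)+\omega_j$ with fresh $\omega_j\sim\mathcal N(0,\sigma_b^2I)$. Set $w_j=\widetilde\Lambda_{k,h}^{-1}\widetilde b_j$ and
$$\begin{aligned}\widehat Q_{k,h}&=\min\big\{\widehat Q_{k-1,h},\ [r_h+\langle\phi,w_1\rangle+\widehat\beta u_{k,h}]_{[0,H]}\big\},&\widehat V_{k,h}&=\max_a\widehat Q_{k,h},\\ \check Q_{k,h}&=\max\big\{\check Q_{k-1,h},\ [r_h+\langle\phi,w_2\rangle-\check\beta u_{k,h}]_{[0,H]}\big\},&\check V_{k,h}&=\max_a\check Q_{k,h}.\end{aligned}$$
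We call the two expressions in square brackets the upper and lower *candidates*. Without a switch, all these objects, including $u_{k,h}$, are copied from episode $k-1$.

3. Play the policy $\pi^k$ that is greedy for $\widehat Q_k$, with fixed tie-breaking. Record $\bar\sigma_h^k=\bar\sigma_{k,h}(s_h^k,a_h^k)$, and release the newly completed tree nodes from the bottom up.

The function $\bar\sigma_{k,h}$ on $\mathcal S\times\mathcal A$ is defined as follows, with the indices $k,h$ suppressed:
$$\begin{aligned}\overline{\mathbb V}&=\big[[H\langle\phi,w_3\rangle]_{[0,H^2]}-[\langle\phi,w_1\rangle]_{[0,H]}^2\big]_{[0,H^2]},\\ E&=\min\{H\widetilde\beta u,H^2\}+\min\{2H\widetilde\beta u,H^2\},\\ D&=\min\big\{4d^3H^2[\langle\phi,w_1-w_2\rangle+(\widetilde\beta+\check\beta)u]_+,\ d^3H^3\big\},\\ \bar\sigma^2&=\max\{\overline{\mathbb V}+E+D+H,\ 4d^6H^4u\}.\end{aligned}\tag{4}$$
The summand $H$ is placed as in Appendix E of the source paper. If some $\widetilde\Lambda_{k,h}$ is not positive definite, any fixed convention may be used in step 2, such as substituting the identity.

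The retained state consists of the trajectories, variance scales, switch times, and the clean and noisy values of all releases. Policies are represented by the noisy statistics stored at switches.

## 5 EXACT UNLEARNING BY GAUSSIAN COUPLING

List the releases chronologically. Within a switch, list the vectors by type $j=1,2,3$, and by decreasing stage within each type. The clean value of each release then depends only on the users and on earlier releases.

**Algorithm 2 (Unlearn).** Run the stored policy $\pi^k$ on $z'$, and replace the trajectory and variance scales of episode $k$. Visit, in order, the releases whose sums include episode $k$. At each of them:

1. Change the clean value $m$ to $m'$ by exchanging the summand of episode $k$.
2. Let $y$ be the stored noisy value, and let $p,q$ be the Gaussian densities of this release with means $m,m'$. With probability $\min\{1,q(y)/p(y)\}$, keep $y$ and continue.
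3. Otherwise *reject*: replace $y$ by $m+m'-y$, regenerate everything after this release with Algorithm 1 on $Z'$, and stop.

*Retraining* is the event that a rejection occurs.

## 6 MAIN RESULTS

The following are Theorems 1 and 2 of the source paper. We prove them in Appendices B and C.

**Theorem 1 (TV stability and exact unlearning).** *Let $0<\rho\le1$, and let the noise scales be at least those of either choice in (1). Then Algorithm 1 is $\rho$-TV-stable and Algorithm 2 is exact.*

**Theorem 2 (Regret and unlearning cost).** *Let Assumption 1 hold, let $0<\rho\le1$ and $\delta\in(0,1)$, and use the parameters of Section 4.1.*

1. *With probability at least $1-\delta$,*
$$\begin{aligned}\text{(I)}\quad&\mathrm{Regret}(K)\le\min\big\{KH,\ \widetilde{\mathcal O}\big(dH^{3/2}\sqrt K+d^2H^{11/4}\sqrt{K/\rho}+d^9H^8/\rho\big)\big\},\\ \text{(II)}\quad&\mathrm{Regret}(K)\le\min\big\{KH,\ \widetilde{\mathcal O}\big(dH^{3/2}\sqrt K+d^2H^3\sqrt{K/\rho}+d^9H^8/\rho\big)\big\}.\end{aligned}$$
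2. *The retraining probabilities satisfy $p_{\rm I}\le\min\{1,6\rho H\sqrt{d\log(KH+2)}\}$ and $p_{\rm II}\le\rho$. Under choice $q$, the expected cost of one replacement is*
$$\widetilde{\mathcal O}\big(d^4H^2|\mathcal A|\log(KH+2)+p_q\,d^4H^3|\mathcal A|K\big).$$
3. *Both algorithms use $\mathcal O(HKd^2)$ memory.*

**Remark 1.** The proof gives the slightly smaller last term $d^{17/2}H^7/\rho$.

**Remark 2.** For $\rho\le1$ the second regret term dominates the first, but our proof does not rely on this. Theorem 3 in Appendix E holds at every noise level. With zero noise and $c=H^{-2}$, it gives $\widetilde{\mathcal O}(dH^{3/2}\sqrt K+d^{15/2}H^5)$, so it also establishes the minimax leading term.

**Comparison with prior work.** The table shows which parts of the original regret proof are replaced.

| Step | Source paper | This paper |
|---|---|---|
| Regression noise | Two imported self-normalized theorems, with variance indicators | One scalar exponential bound |
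| Total variance | Four sums over all episodes, and comparison with the variance of $V^{\pi^k}$ | Telescoping within one episode |
| Bonus sum | Truncated bonuses, a case split, and an inequality in the total variance | Cauchy–Schwarz within one episode |
| Further concentration | Four martingale bounds | One Chernoff bound |

## 7 CONCLUSION AND DISCUSSION

The guarantees for exact unlearning in linear MDPs follow from five elementary lemmas. The main saving comes from averaging over an episode before summing over episodes. This uses only that the confidence bounds and variance estimates hold at every state–action pair, so it may also shorten other variance-weighted analyses. We do not address whether the dependence on $\rho$ is optimal.

## REFERENCES

A. Agarwal, Y. Jin, and T. Zhang. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. *COLT*, 2023. arXiv:2212.06069.

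Anonymous. Exact unlearning for reinforcement learning in linear MDPs. Submitted to ICLR 2027, 2026.

M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

J. He, H. Zhao, D. Zhou, and Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*, 2023. arXiv:2212.06132.

Y. He and X. Zhou. Towards differentially private reinforcement learning with general function approximation. arXiv:2605.07049, 2026.

C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

T. Nguyen-Tang and R. Arora. Exact unlearning in reinforcement learning. *ICML*, 2026. arXiv:2606.04182.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 17, 2016.

E. Ullah and R. Arora. From adaptive query release to machine unlearning. *ICML*, 2023. arXiv:2307.11228.

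E. Ullah, T. Mai, A. Rao, R. Rossi, and R. Arora. Machine unlearning via algorithmic stability. *COLT*, 2021. arXiv:2102.13179.

A. Zanette and E. Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. *ICML*, 2019.

Z. Zhang, X. Ji, and S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021a.

Z. Zhang, J. Yang, X. Ji, and S. S. Du. Improved variance-aware confidence sets for linear bandits and linear mixture MDP. *NeurIPS*, 2021b. arXiv:2101.12745.

Q. Zhao, Q. Di, J. He, H. Zhao, K. Ji, and Q. Gu. Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596, 2026.

D. Zhou and Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*, 2022.

## A AUXILIARY RESULTS

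We use three textbook facts:

- the chain rule for KL divergence, with $D_{\rm KL}(\mathcal N(m,I)\|\mathcal N(m',I))=\|m-m'\|_2^2/2$;
- Pinsker's inequality, $\mathrm{TV}\le\sqrt{D_{\rm KL}/2}$;
- the tail bound $\Pr(\|g\|_2>\sqrt n+\sqrt{2t})\le e^{-t}$ for $g\sim\mathcal N(0,I_n)$.

**Lemma 1 (Sequential reflection).** *Let $\mathsf P$ and $\mathsf Q$ be laws of $(y_1,\dots,y_n)$ under which $y_t$, given $y_{<t}$, is $\mathcal N(m_t(y_{<t}),I)$ and $\mathcal N(m_t'(y_{<t}),I)$, respectively. Put $a_t=\|m_t-m_t'\|_2$. Apply the tests of Algorithm 2 to a sample from $\mathsf P$, and after a reflection draw the remaining coordinates from their conditional law under $\mathsf Q$. Then the output has law $\mathsf Q$, and*
$$\mathrm{TV}(\mathsf P,\mathsf Q)\le\tfrac12\sup_y\Big(\sum_ta_t^2\Big)^{1/2},\qquad\Pr(\text{rejection})\le\tfrac12\sup_y\sum_ta_t.$$

*Proof.* Let $p,q$ be the two densities of $y_1$. Reflection preserves volume and exchanges $p$ with $q$. The first output coordinate therefore has density $\min\{p,q\}+[q-p]_+=q$.

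Condition on this coordinate and on the outcome of its test. After a rejection, the remaining output has the conditional law $\mathsf Q(\cdot\mid y_1)$ by construction. After an acceptance, the remaining input has law $\mathsf P(\cdot\mid y_1)$, so the remaining output has law $\mathsf Q(\cdot\mid y_1)$ by induction on $n$.

The chain rule gives $D_{\rm KL}(\mathsf P\|\mathsf Q)=\frac12\mathbb E_{\mathsf P}\sum_ta_t^2$, and Pinsker's inequality gives the TV bound. Finally, imagine running all $n$ tests on the original sample. Given $y_{<t}$, test $t$ rejects with probability equal to the TV distance of its two Gaussians, which is at most $a_t/2$. A union bound completes the proof. □

## B PROOF OF THEOREM 1

*Proof.* Divide each release by its noise scale. At non-switch episodes, insert unused vector releases of mean zero, so that the list of releases has a fixed length. Its laws under $Z$ and $Z'$ now have the form in Lemma 1.

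Fix a history $y$ of releases. It determines the switches, policies, targets and functions $\bar\sigma_{k,h}$. Given $y$, the summands of episode $i$ therefore depend on user $i$ alone. So replacing user $k$ changes at most one summand in each clean value.

Since $\bar\sigma^2\ge H$ and the targets lie in $[0,H]$, a node summand has norm at most $H^{-1/2}$ and a vector summand has norm at most $1$. The changed releases fall into four groups: at most $L$ nodes, and at most $HM$ vectors of each type. In a group with size bound $n\in\{L,HM\}$, (1) gives
$$a_t\le\rho/\sqrt n\quad\text{under (I)},\qquad a_t\le\rho/(2n)\quad\text{under (II)}.\tag{5}$$
In both cases $\sum_ta_t^2\le4\rho^2$. By Lemma 1 the releases are $\rho$-TV-stable. So are the policies and noisy metadata, which are functions of the releases.

Algorithm 2 is the procedure of Lemma 1, since the tests it skips have $a_t=0$ and would always accept. Its output releases thus have the law of a fresh run on $Z'$. The rest of a fresh run's state is a deterministic function of the releases and $Z'$. Algorithm 2 stores exactly this function, because it corrects episode $k$ up to the first rejection and rebuilds everything afterwards. □

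## C PROOF OF THEOREM 2

*Proof.* Parts 2 and 3 are proved in Appendix D. In part 1 the bound $KH$ is trivial. For the other bound we substitute the parameters into Theorem 3 of Appendix E.

Since $\nu\le c/4$, we have $\gamma=\mathcal O(H\sqrt{dc}+\zeta/\sqrt c)$. Up to logarithmic factors, $\nu$ is $d/(\rho\sqrt H)$ under both choices, and the other parameters have the following orders.

| Choice | $c$ | $\zeta$ | $\gamma$ |
|---|---|---|---|
| (I) | $d^2\sqrt H/\rho$ | $dH/\rho$ | $d^{3/2}H^{5/4}/\sqrt\rho$ |
| (II) | $d^2H/\rho$ | $d^{3/2}H^2/\rho$ | $d^{3/2}H^{3/2}/\sqrt\rho$ |

The term $\widehat\beta\sqrt{dH^3K\ell}$ of Theorem 3 is $\widetilde{\mathcal O}((\sqrt d+\gamma)\sqrt{dH^3K})$, which gives the first two terms of each bound. Both $\widehat\beta$ and $\widetilde\beta$ are $\widetilde{\mathcal O}(d^{3/2}H^{3/2}/\sqrt\rho)$. The remaining term is therefore
$$\widetilde{\mathcal O}\big(d^7H^7/\rho+d^{17/2}H^{13/2}/\sqrt\rho\big)\le\widetilde{\mathcal O}\big(d^{17/2}H^7/\rho\big).\qquad\square$$

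## D UNLEARNING COST

### D.1 Retraining probability

Lemma 1 and (5) give $p_{\rm II}\le\rho$ and $p_{\rm I}\le\frac\rho2(\sqrt L+3\sqrt{HM})$. The stated bound on $p_{\rm I}$ follows from $L\le4\log(KH+2)$, $M\le10dH\log(KH+2)$, and $(2+3\sqrt{10})/2<6$.

### D.2 Time and memory

We count arithmetic operations and stored numbers or transition records. Inverting all switch matrices costs $\mathcal O(HMd^3)$. For a fixed state and stage, one pass over the switches for each action evaluates $\widehat V$, $\check V$ and the greedy action at *all* switches. This costs $\mathcal O(M|\mathcal A|d^2)$.

Until a rejection, Algorithm 2 needs these evaluations only at the $\mathcal O(H)$ states of the old and new episode $k$. The corrections and tests cost $\mathcal O(HLd^2+HMd)$. The total is $\mathcal O(d^4H^2|\mathcal A|\log(KH+2))$.

A rejection adds at most one full run. That run makes $\mathcal O(MHK)$ evaluations, and spends $\mathcal O(HK(Ld^2+d^3))$ on the tree and determinants. Its cost is $\widetilde{\mathcal O}(d^4H^3|\mathcal A|K)$, which proves part 2.

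There are $\mathcal O(K)$ nodes, switch records and trajectories, each of size $\mathcal O(Hd^2)$. An evaluation pass keeps only $\mathcal O(1)$ running values per switch. This proves part 3.

## E REGRET ANALYSIS

### E.1 Proof overview

Lemma 2 bounds the realized information gain, and Lemmas 3 and 4 give the confidence bounds. Lemma 5 is the one-episode inequality, which Theorem 3 sums over episodes. This appendix uses Assumption 1 and (2)–(4), but not the values of the noise scales in (1).

Let $\mathcal G$ be the event that $\|\widetilde\Lambda_{k,h}-A_{k,h}\|_F\le\nu$ for all $k\le K$ and $h$, and that all vector noises have norm at most $\zeta$. There are $HK$ such matrices and at most $3HM$ vectors. The Gaussian tail bound gives $\Pr(\mathcal G)\ge1-\delta_0$.

### E.2 Matrix comparison and regression confidence

**Lemma 2 (Information gain).** *On $\mathcal G$:*

*(a) $\widetilde\Lambda_{k,h}\succeq(c-\nu)I\succeq H^{-2}I$ and $\frac34A_{k,h}\preceq\widetilde\Lambda_{k,h}\preceq\frac54A_{k,h}$.*

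*(b) At every state–action pair, $u_{k,h}^2/\bar\sigma_{k,h}^2\le1/(4H)$, and $\|\phi\|_{A_{k,h}^{-1}}\le2u_{i,h}$ for $i\le k$.*

*(c) $\sum_{k,h}(u_{k,h}^2/\bar\sigma_{k,h}^2)(s_h^k,a_h^k)\le10dH\ell$.*

*Proof.* By (2), $\widetilde\Lambda_{k,h}$ lies between $(1-\frac1{4d})A_{k,h}$ and $(1+\frac1{4d})A_{k,h}$, and it is at least $A_{k,h}-\nu I$. This gives (a). The first claim of (b) follows from $u\le H$ and $\bar\sigma^2\ge4d^6H^4u$. The second follows from (a), because $A_{k,h}$ increases with $k$.

For (c), consider the potential $\Phi_k=\sum_h\log\det(A_{k,h}/c)$. It increases from $0$ to at most $dH\log(KH+2)\le dH\ell$. The sandwich above gives
$$\tfrac34\le\det\widetilde\Lambda_{k,h}/\det A_{k,h}\le e^{1/4}<\tfrac97.$$
So the noisy and clean determinant ratios between two episodes agree within a factor $12/7$. Between consecutive switches, $\Phi$ therefore rises by at least $\log(7/6)>1/7$. Hence there are at most $1+7dH\log(KH+2)<M$ switches, and the cap is never reached.

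Let $\tau\le k$ be the latest switch. Then $\det A_{k,h}\le\frac{24}7\det A_{\tau,h}$. Since $A_{k,h}\succeq A_{\tau,h}$, this implies $A_{k,h}\preceq\frac{24}7A_{\tau,h}$. With (a), we get $u_{k,h}^2\le5\|\phi\|^2_{A_{k,h}^{-1}}$.

Put $x=\|\phi_h^k/\bar\sigma_h^k\|^2_{A_{k,h}^{-1}}$, which is at most $1$ by (b). The $(k,h)$ summand in (c) is at most
$$5x\le10\log(1+x)=10\log\frac{\det A_{k+1,h}}{\det A_{k,h}}.$$
These bounds sum to $10\Phi_{K+1}$. □

Fix a stage $h$. For $f:\mathcal S\to[-H,H]$, write $\xi_i(f)=f(s_{h+1}^i)-P_hf(s_h^i,a_h^i)$ and $\mathrm{Var}_i(f)=\mathbb V_hf(s_h^i,a_h^i)$. Define
$$S_k(f)=\sum_{i<k}\frac{\phi_h^i\,\xi_i(f)}{(\bar\sigma_h^i)^2},\qquad v_k(f)=\max_{i<k}\frac{\mathrm{Var}_i(f)}{(\bar\sigma_h^i)^2},$$
with $v_1=0$. Let $\kappa=C\log C_0$, where $C$ is the universal constant arising in the next proof. We take $C_0$ large enough that $1\le\kappa\le C_0/10$.

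**Lemma 3 (Transition noise).** *There is an event $\mathcal E$ of probability at least $1-\delta_0$ such that, on $\mathcal G\cap\mathcal E$, for all $k,h$ and $0<\lambda\le d^3H$,*
$$\|S_k(f)\|_{A_{k,h}^{-1}}\le\lambda\,v_k(f)+N/\lambda.\tag{6}$$
*This holds with $N=\kappa d\ell$ for $f=V_{h+1}^\star$. It holds with $N=\kappa d^3H\ell^2$ for the three targets at $(k,h)$ and for $f=\widehat V_{k,h+1}-V_{h+1}^\star$.*

*Proof.* At $h=H$ all these functions vanish, so let $h<H$.

*A scalar bound.* For fixed $f$ and $\theta\in\mathbb R^d$, set
$$x_i=\Big[\frac{\langle\theta,\phi_h^i\rangle}{(\bar\sigma_h^i)^2}\Big]_{[-\frac1{2H},\frac1{2H}]},\qquad Z_k(\theta,f)=\sum_{i<k}\big(x_i\xi_i(f)-x_i^2\,\mathrm{Var}_i(f)\big).$$
The coefficient $x_i$ is known before $s_{h+1}^i$ is drawn, and $|x_i\xi_i(f)|\le1$. Since $e^t\le1+t+t^2$ for $|t|\le1$, successive conditioning gives $\mathbb Ee^{Z_k}\le1$. Thus $\Pr(Z_k>t)\le e^{-t}$.

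*A grid.* On $\mathcal G$, the functions $\widehat V_{k,h+1}$ and $\check V_{k,h+1}$ have the forms
$$\max_a\min_{t\le M}\big[r_{h+1}+\langle\phi,w^{(t)}\rangle+\|G^{(t)}\phi\|_2\big]_{[0,H]},\qquad\max_a\max_{t\le M}\big[r_{h+1}+\langle\phi,w^{(t)}\rangle-\|G^{(t)}\phi\|_2\big]_{[0,H]},$$
with candidates repeated if there are fewer than $M$. Each $G^{(t)}$ is a radius times some $\widetilde\Lambda^{-1/2}$. By Lemma 2(a), $\|G^{(t)}\|_{\rm op}\le H\widetilde\beta$ and $\|w^{(t)}\|_2\le(K+\zeta)/(c-\nu)\le H^2K+H\gamma$. So all entries are at most $R=d^3H^2K+H\widetilde\beta$ in absolute value.

Restrict $\theta$ to $[-R,R]^d$. For each of the five kinds of $f$ in the statement, the pair $(\theta,f)$ then lies in a deterministic family indexed by a cube $[-R,R]^n$. Here $n=d$ for $V_{h+1}^\star$, and $n=d+M(d+d^2)\le Cd^3H\ell$ for the other four.

Moving each parameter by at most $\varepsilon$ moves $f$ by at most $4d\varepsilon$ uniformly, and moves $x_i$ by at most $d\varepsilon$. It therefore moves $Z_k$ by at most $CdHK\varepsilon$. Take a grid of mesh $1/(CdHK)$, and a union bound over its points, the five families, $k$ and $h$. With probability at least $1-\delta_0$, throughout each cube,
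$$Z_k(\theta,f)\le1+n\log(CdHKR)+\log(5HK/\delta_0)\le N.$$
The last step holds because each of $d,H,K,\gamma,\ell,1/\delta_0$ is at most $e^\ell$. Call this event $\mathcal E$.

*The direction.* Write $S=S_k(f)$ and $A=A_{k,h}$, and assume $S\ne0$. Choose $\theta=\lambda A^{-1}S/\|S\|_{A^{-1}}$. Then $\|\theta\|_A=\lambda$, so $\|\theta\|_2\le H\lambda\le R$. By Lemma 2(b) and (4),
$$|\langle\theta,\phi_h^i\rangle|\le2\lambda\,u_{i,h}(s_h^i,a_h^i)\le\frac{\lambda(\bar\sigma_h^i)^2}{2d^6H^4}\le\frac{(\bar\sigma_h^i)^2}{2H}.$$
Thus no $x_i$ is clipped, and
$$N\ge Z_k(\theta,f)\ge\langle\theta,S\rangle-v_k(f)\|\theta\|_A^2=\lambda\|S\|_{A^{-1}}-\lambda^2v_k(f).\qquad\square$$

Different values of $\lambda$ in (6) now give all the confidence radii. Write $g_{k,h}=\widehat V_{k,h}-\check V_{k,h}$.

**Lemma 4 (Confidence bounds and variance scales).** *On $\mathcal G\cap\mathcal E$, the following hold for all $k,h$ and all state–action pairs, with $u=u_{k,h}$ and $\bar\sigma=\bar\sigma_{k,h}$.*

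*(a) $|\langle\phi,w_j\rangle-P_hf_j|\le\check\beta u$ for $j\in[3]$.*

*(b) With $\widehat V=\widehat V_{k,h+1}$ and $g=g_{k,h+1}$,*
$$\mathbb V_h\widehat V+d^3H^2P_hg\ \le\ \bar\sigma^2\ \le\ H+\mathbb V_h\widehat V+4d^3H^2[P_hg]_++(22d^3H^2\widetilde\beta+4d^6H^4)u.$$

*(c) $|\langle\phi,w_1\rangle-P_hf_1|\le\widehat\beta u$, and $\check V_{k,h}\le V_h^\star\le\widehat V_{k,h}$.*

*Proof.* None of these objects changes between switches, so we may assume that $k$ is a switch.

(a) Let $\mu=\int f_j\,d\mu_h$. Then $P_hf_j=\langle\phi,\mu\rangle$ and $\|\mu\|_2\le H\sqrt d$. By the definition of $w_j$,
$$\widetilde\Lambda_{k,h}(w_j-\mu)=S_k(f_j)+\omega_j-(\widetilde\Lambda_{k,h}-A_{k,h}+cI)\mu.$$
Cauchy–Schwarz and Lemma 2(a) give
$$|\langle\phi,w_j\rangle-P_hf_j|\le\big(2\|S_k(f_j)\|_{A_{k,h}^{-1}}+\gamma\big)u.\tag{7}$$
Since $\bar\sigma^2\ge H$, we have $v_k(f_j)\le H$. Taking $\lambda=d^{3/2}$ in (6) bounds the norm in (7) by $2\kappa d^{3/2}H\ell^2$. This proves (a).

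(b) Apply (a) to the two moments in $\overline{\mathbb V}$. Clipping does not increase their errors, and squaring is $2H$-Lipschitz on $[0,H]$. Hence
$$|\overline{\mathbb V}-\mathbb V_h\widehat V|\le E\le3H\widetilde\beta u.$$
Also by (a), the argument of $[\cdot]_+$ in $D$ lies between $P_hg$ and $P_hg+4\widetilde\beta u$. As $P_hg\le H$, we get
$$d^3H^2P_hg\le D\le4d^3H^2\big([P_hg]_++4\widetilde\beta u\big).$$
Substituting both displays into (4) proves (b).

(c) We use backward induction on $h$. Suppose that $\check V_{i,h+1}\le V_{h+1}^\star\le\widehat V_{i,h+1}$ for every $i$, which is trivial for $h=H$. Put $\Delta_k=\widehat V_{k,h+1}-V_{h+1}^\star$. The upper values decrease with the episode, so $0\le\Delta_k\le g_{i,h+1}\le H$ for $i\le k$. Hence $\mathbb V_h\Delta_k\le HP_hg_{i,h+1}$, and the lower bound in (b) yields
$$\mathbb V_h\Delta_k\le\frac{\bar\sigma_{i,h}^2}{d^3H},\qquad\mathbb V_hV_{h+1}^\star\le2\mathbb V_h\widehat V_{i,h+1}+2\mathbb V_h\Delta_i\le2\bar\sigma_{i,h}^2.$$
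Apply (6) to $V_{h+1}^\star$ with $\lambda=\sqrt d$, and to $\Delta_k$ with $\lambda=d^3H$. Since $S_k$ is linear,
$$\|S_k(f_1)\|_{A_{k,h}^{-1}}\le(2+\kappa\ell)\sqrt d+(1+\kappa\ell^2)\le5\kappa\sqrt d\,\ell^2.$$
Now (7) gives the radius $\widehat\beta$.

Consequently every upper candidate is at least $r_h+P_h\widehat V_{k,h+1}\ge Q_h^\star$. By (a), every lower candidate is at most $r_h+P_h\check V_{k,h+1}\le Q_h^\star$. Clipping, running extrema and maximization over actions preserve these inequalities, which completes the induction. □

### E.3 The regret of one episode

Let $\mathbb E_k$ denote the average over a trajectory $(s_h,a_h)_h$ of $\pi^k$ started at $s_1^k$, with the functions of episode $k$ held fixed. Under $\mathbb E_k$, stage-$h$ functions are evaluated at $(s_h,a_h)$. Define
$$U_k=\mathbb E_k\sum_hu_{k,h},\qquad J_k=\mathbb E_k\min\Big\{1,\sum_h\frac{u_{k,h}^2}{\bar\sigma_{k,h}^2}\Big\},\qquad\Gamma=42d^3H^3\widetilde\beta+4d^6H^4.$$
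On $\mathcal G$, Lemma 2(b) shows that the truncation in $J_k$ is inactive for every trajectory. The bounds of Lemma 4 also hold at every state–action pair. We may therefore integrate them under $\mathbb E_k$, without conditioning the trajectory on $\mathcal G\cap\mathcal E$.

**Lemma 5 (One-episode inequality).** *On $\mathcal G\cap\mathcal E$, for every $k$,*
$$V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\le2\widehat\beta U_k\qquad\text{and}\qquad U_k\le H\sqrt{3J_k}+\Gamma J_k.$$

*Proof.* Drop the index $k$. The latest upper candidate is nonnegative, so it bounds $\widehat Q_h$ from above. The latest lower candidate is at most $H$, so it bounds $\check Q_h$ from below. At the greedy action, Lemma 4 therefore gives
$$\widehat V_h\le r_h+P_h\widehat V_{h+1}+2\widehat\beta u_h,\qquad\check V_h\ge r_h+P_h\check V_{h+1}-2\check\beta u_h.\tag{8}$$
Average the first inequality and sum over $h$. This gives $\widehat V_1(s_1)-V_1^\pi(s_1)\le2\widehat\beta U$, and the first claim follows from $V_1^\star\le\widehat V_1$.

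Doing the same with the difference of the two inequalities, from stage $h+1$ onward, gives
$$\mathbb E\,P_hg_{h+1}\le4\widetilde\beta U\qquad\text{for every }h.$$
For the variances, shift the index of the squared values, and use (8) with $x^2-y^2\le2H[x-y]_+$ on $[0,H]$:
$$\begin{aligned}\mathbb E\sum_h\mathbb V_h\widehat V_{h+1}&=\mathbb E\sum_h\big[\widehat V_{h+1}(s_{h+1})^2-(P_h\widehat V_{h+1})^2\big]\\&\le\mathbb E\sum_h\big[\widehat V_h(s_h)^2-(P_h\widehat V_{h+1})^2\big]\le2H^2+4H\widehat\beta U.\end{aligned}$$
Insert these two estimates into the upper bound of Lemma 4(b), noting that $g\ge0$. We obtain $\mathbb E\sum_h\bar\sigma_h^2\le3H^2+\Gamma U$. By Cauchy–Schwarz,
$$U^2\le\Big(\mathbb E\sum_h\frac{u_h^2}{\bar\sigma_h^2}\Big)\Big(\mathbb E\sum_h\bar\sigma_h^2\Big)\le J\,(3H^2+\Gamma U).$$
Solving this quadratic inequality gives the second claim. □

### E.4 Regret bound

**Theorem 3 (Regret at any noise level).** *Let Assumption 1 hold, let $\sigma_\Lambda,\sigma_b\ge0$, and let the shift and radii satisfy (2) and (3). With probability at least $1-\delta$,*
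$$\mathrm{Regret}(K)\le C\widehat\beta\Big(\sqrt{dH^3K\ell}+\big(d^4H^4\widetilde\beta+d^7H^5\big)\ell\Big).$$

*Proof.* Let $Y_k=\min\{1,\sum_h(u_{k,h}^2/\bar\sigma_{k,h}^2)(s_h^k,a_h^k)\}$. Its conditional mean, given the history up to $\pi^k$ and $s_1^k$, is $J_k$. Since $e^{-y}\le1-y/2$ on $[0,1]$, successive conditioning gives
$$\mathbb E\exp\sum_k(J_k/2-Y_k)\le1.$$
So with probability at least $1-\delta_0$, we have $\sum_kJ_k\le2\sum_kY_k+2\log(1/\delta_0)$.

Intersect this event with $\mathcal G\cap\mathcal E$. The intersection has probability at least $1-3\delta_0\ge1-\delta$, and on it Lemma 2(c) gives $\sum_kJ_k\le22dH\ell$. By Lemma 5 and Cauchy–Schwarz,
$$\mathrm{Regret}(K)\le2\widehat\beta\Big(H\sqrt{3K\textstyle\sum_kJ_k}+\Gamma\textstyle\sum_kJ_k\Big)\le2\widehat\beta\Big(\sqrt{66\,dH^3K\ell}+22\,\Gamma dH\ell\Big).\qquad\square$$
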